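\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Five dynamic priority policies for 2-class M/G/1 queues:\\
one short proof of completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of scheduling policies is complete if it attains every achievable vector of mean waiting
times. Gupta, Hemachandra and Venkateswaran proved that the delay dependent, earliest due date,
head of line priority jump, relative and probabilistic priority families are complete in a stable,
non-preemptive 2-class M/G/1 queue with finite service time variances. Their proof draws on a
separate published analysis of each family. We give one short proof for all five that needs none of
these analyses. Each family chooses a class by comparing its parameter with a threshold that has no
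atoms. Mean waiting times therefore move continuously from one strict priority to the other. They
are also strictly monotone, so any two of the families are related by a one-to-one change of
parameter. A separate elementary calculation recovers the closed form changes of parameter among the
first four families.
\end{abstract}

\noindent\textbf{Keywords:} Achievable region, Completeness, Coupling, Dynamic priority,
Multi-class queues.

\section{Introduction}

A server shared by two kinds of traffic can shorten the delay of one only at the expense of the
other. Dynamic priority policies let the operator set this trade-off through a parameter. Well known
examples are delay dependent priority (DDP, see \cite{K64}), earliest due date priority (EDD, see
\cite{Gold}), head of line priority jump (HOL-PJ, see \cite{LK}), relative priority (RP, see
\cite{HW}) and probabilistic priority (PP, see \cite{JTK}).

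The achievable mean waiting time vectors of a multi-class queue form a polytope (see \cite{CM},
\cite{FG}), which for two classes is a line segment. Following Mitrani and Hine \cite{MH}, a family
of policies that attains all of it is called \emph{complete}. A control problem about mean waiting
times can then be solved by searching over the parameter alone.

Gupta, Hemachandra and Venkateswaran \cite{GHV} showed that the five families above are complete for
two classes, and gave explicit one-to-one transformations among the first four. They start from the
completeness of DDP, which rests on \cite{FG}. They transfer it to EDD, RP and HOL-PJ by matching the
waiting time expressions of \cite{K64}, \cite{Gold}, \cite{HW} and \cite{LK}. Their alternative
proofs for EDD and RP also start from these expressions. For PP they quote the continuity and
monotonicity results of \cite{JTK}. The proof thus contains five queueing analyses by reference.

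This paper removes the need for them. Its contributions, for the 2-class queue of
Section~\ref{sec:model}, are the following.
\begin{enumerate}
\item One proof of completeness and equivalence for all five families (Theorem~\ref{thm:main}).
\begin{itemize}
\item[-] No waiting time is computed for any of the policies.
\item[-] The tools are the conservation law, averaging over a busy period and dominated convergence.
\end{itemize}
\item A direct derivation of the closed form transformations of \cite{GHV}
(Theorem~\ref{thm:explicit}). The first proof does not depend on it.
\end{enumerate}

The method is as follows. When $i$ customers of class 1 and $j$ of class 2 have been served in a busy
period, the time and the contents of the queue do not depend on how the two classes were interleaved.
In this state each family serves class 2 exactly when its parameter exceeds a threshold. A busy
period has finitely many such comparisons and almost surely no ties, so a small change of parameter
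changes nothing. This gives continuity. The paths $(i,j)$ traced by two parameter values cannot
cross, and this gives monotonicity.

Several of these ideas have been used before. Deducing completeness from continuity and boundary
behaviour goes back to \cite{MH}, and is how \cite{GHV} treats PP. Sample path proofs of monotonicity
in a scheduling parameter are developed in \cite{VAB}. The closest results are those of \cite{JTK}
for PP, and of Walraevens et al.\ \cite{WVM} on strict monotonicity and continuity of the mean
unfinished work in two queues sharing a server. We claim no novelty for the PP case alone or for
coupling as a technique. What we add is the common threshold form, through which one argument covers
rules based on delays, on queue lengths and on coin tosses.

\subsection{Paper organization}
Section~\ref{sec:model} sets out the model and the policies. Section~\ref{sec:main} contains the
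completeness and equivalence theorems. Section~\ref{sec:app} gives an application, and
Section~\ref{sec:disc} concludes. The lemmas are proved in Appendix~\ref{app}.

\section{Parametrized policies and the notion of completeness}\label{sec:model}

Customers of class $c\in\{1,2\}$ arrive at a single server in a Poisson stream of rate $\lambda_c>0$.
Their service times are i.i.d.\ with mean $1/\mu_c>0$ and variance $\sigma_c^2<\infty$. The streams
and the service times are mutually independent. Put $\rho_c=\lambda_c/\mu_c$, assume that
$\rho=\rho_1+\rho_2<1$, and let
\[
W_0=\sum_{c=1}^2\frac{\lambda_c}{2}\Bigl(\sigma_c^2+\frac1{\mu_c^2}\Bigr),\qquad
w=\frac{W_0}{1-\rho}.
\]
All policies are non-preemptive, work conserving and non-anticipative. Write $W_c$ for the stationary
waiting time in queue of class $c$, and $w_c$ for its mean. Kleinrock's conservation law \cite{K65}
states that
\begin{equation}\label{eq:cons}
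\rho_1w_1+\rho_2w_2=\rho w .
\end{equation}
In particular both means are finite. The achievable region is the segment $L$ of this line whose ends
are the vectors $(w_1,w_2)$ of the two strict priority policies (see \cite{FG}). As in \cite{GHV}, a
family is \textbf{complete} if it attains every point of $L$. Two policies are \textbf{equivalent} if
they have the same vector $(w_1,w_2)$.

A busy period contains the same customers under every policy. Let $N_1$ be the number of them in
class 1, so that $0<E(N_1)<\infty$, and let $W_{1,m}$ be the wait of the $m$th. The policies below
start afresh in each busy period. For $f\ge0$ the renewal reward theorem (see \cite{Wolff}) therefore
gives
\begin{equation}\label{eq:cycle}
E\bigl(f(W_1)\bigr)=\frac{1}{E(N_1)}\,E\Bigl(\sum_{m=1}^{N_1}f(W_{1,m})\Bigr).
\end{equation}

Each policy below serves the customers of a class in order of arrival. It only has to say which class
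goes next when both are waiting.

\subsection{Delay dependent priority (DDP)}
A class $c$ customer who has waited for a time $x$ has priority $b_cx$, and the highest priority is
served. The parameter is $\beta=b_2/b_1\in[0,\infty]$. With this full range the family is called
extended DDP in \cite{GHV}.

\subsection{Earliest due date priority (EDD)}
A class $c$ customer arriving at time $\tau$ is due at $\tau+u_c$, and the earliest due date is
served. The parameter is $\bar u=u_1-u_2\in[-\infty,\infty]$. Its infinite values stand for the
strict priorities.

\subsection{Relative priority (RP)}
If $n_1$ and $n_2$ customers are waiting, class $c$ is chosen with probability
$n_cp_c/(n_1p_1+n_2p_2)$, where $p_1,p_2\ge0$ and $p_1+p_2=1$. One could also serve a random member
of the chosen class. This leaves the law of the queue lengths unchanged, and hence, by Little's law,
also $(w_1,w_2)$.

\subsection{Head of line priority jump (HOL-PJ)}\label{sec:holpj}
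Class $c$ has a delay requirement $D_c$. The class with the smaller requirement joins a high priority
queue on arrival. A customer of the other class jumps to the tail of that queue after waiting for
$|D_1-D_2|$. So a class $c$ customer arriving at $\tau$ is due to enter the high priority queue at
$\tau+D_c-\min(D_1,D_2)$, and the server takes the waiting customer for whom this time is earliest.
Thus HOL-PJ produces \emph{the same schedule} as EDD with $\bar u=D_1-D_2$. Every statement about EDD
below is also a statement about HOL-PJ.

\subsection{Probabilistic priority (PP)}
If both classes are waiting, class 1 is chosen with probability $\omega_1\in[0,1]$ and class 2 with
probability $\omega_2=1-\omega_1$.

\section{Completeness and equivalence of the five policies}\label{sec:main}

We first put the policies in a common form, then prove completeness, and finally compute the
transformations between parameters.

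\subsection{A common threshold form}
Let a customer open a busy period at time $0$, and let both arrival streams continue for ever. The
$m$th customer of class $c$, counting the opener in its own class, has arrival time $\tau_{c,m}$ and
service time $S_{c,m}$. Let $U_1,U_2,\dots$ be further independent variables, uniform on $(0,1)$. A
random choice after the $k$th service is made with $U_k$. All parameter values are run on these same
data.

Say that the system is in \emph{state} $(i,j)$ at a service completion if $i$ customers of class 1
and $j$ of class 2 have been served. Only states in which the opener has been served are considered.
Whatever the policy, the time in state $(i,j)$ is
\begin{equation}\label{eq:time}
t_{ij}=\sum_{m\le i}S_{1,m}+\sum_{m\le j}S_{2,m}.
\end{equation}
Hence the state and the data determine the numbers $n_1,n_2$ of waiting customers. Call the state
\emph{contested} if both are positive. The two head of line customers have then waited for
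\[
x_1=t_{ij}-\tau_{1,i+1},\qquad x_2=t_{ij}-\tau_{2,j+1}.
\]
With $U=U_{i+j}$, the rules in a contested state are these.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
Policy & Parameter $\theta$ & Range $J$ & Class 2 is served if & Threshold $X_{ij}$\\
\hline
DDP & $\beta$ & $[0,\infty]$ & $\beta x_2>x_1$ & $x_1/x_2$\\
EDD, HOL-PJ & $\bar u$ & $[-\infty,\infty]$ & $x_2+\bar u>x_1$ & $x_1-x_2$\\
RP & $p_2$ & $[0,1]$ & $n_2p_2>U(n_1p_1+n_2p_2)$ & $n_1U/\bigl(n_1U+n_2(1-U)\bigr)$\\
PP & $\omega_2$ & $[0,1]$ & $\omega_2>U$ & $U$\\
\hline
\end{tabular}
\end{center}
In every row, \emph{class 2 is served if $\theta>X_{ij}$ and class 1 is served if $\theta<X_{ij}$,
where $X_{ij}$ does not depend on $\theta$}. We write $J=[\theta_-,\theta_+]$ and give it the
topology of the extended real line.

\subsection{Completeness}

\begin{lem}\label{lem:path}
For each of the five families, the schedule of a busy period has the following properties.
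\begin{enumerate}
\item[(a)] Almost surely, $\theta_-$ gives strict priority to class 1 and $\theta_+$ gives it to
class 2. For each fixed $\theta\in J$, almost surely all parameters close enough to $\theta$ give the
same schedule.
\item[(b)] If $\theta<\theta'$, then almost surely $W_{1,m}(\theta)\le W_{1,m}(\theta')$ for all
$m\le N_1$.
\item[(c)] With positive probability, one of the inequalities in (b) is strict.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

Averaging over the busy period now gives the main result.

\begin{thm}\label{thm:main}
In the 2-class M/G/1 queue of Section~\ref{sec:model}, each of DDP, EDD, HOL-PJ, RP and PP is
complete. More precisely, $\theta\mapsto(w_1,w_2)$ is a homeomorphism of $J$ onto $L$, and $w_1$ is
strictly increasing in $\theta$. Hence between the parameter ranges of any two of the families there
is a unique map that takes each policy to an equivalent one, and this map is an increasing
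homeomorphism.
\end{thm}
\begin{proof}
Let $C(\theta)=\sum_{m\le N_1}W_{1,m}(\theta)$, so that $w_1(\theta)=E(C(\theta))/E(N_1)$ by
(\ref{eq:cycle}). If $\theta_n\to\theta$, then $C(\theta_n)\to C(\theta)$ almost surely by (a). By
(b) we have $0\le C(\theta_n)\le C(\theta_+)$, and $C(\theta_+)$ is integrable by (\ref{eq:cons}).
Dominated convergence shows that $w_1$ is continuous on $J$.

The point $(w_1,w_2)$ therefore moves continuously along the line (\ref{eq:cons}). By (a) it starts
at one end of $L$ and finishes at the other, so it visits every point of $L$. This is completeness.

By (b) and (c), $w_1$ is strictly increasing. The map is thus a continuous bijection from the compact
interval $J$ onto $L$, and so a homeomorphism. For the last assertion, compose the map of one family
with the inverse of the map of the other.
\end{proof}

\subsection{Closed form transformations}
Let $V$ be the stationary workload found by an arrival. It does not depend on the policy, and
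$E(V)=w$ by the Pollaczek--Khinchine formula. Let $A_c(t)$ be the class $c$ work that arrives in the
next $t$ time units. Define
\[
T_c=\inf\{t\ge0: V+A_c(t)\le t\},\qquad
I_c(u)=\int_0^uP(T_c>y)\,dy=E\bigl(\min(T_c,u)\bigr).
\]
We compare policies through the number
\[
\kappa=\frac{w_1-w}{\rho_2w_1}.
\]
It is strictly increasing in $w_1$. So by (\ref{eq:cons}), two policies are equivalent exactly when
they have the same $\kappa$.

\begin{lem}\label{lem:kappa}
For DDP with $\beta\ge1$, for EDD with $\bar u\ge0$, and for RP, we have respectively
\[
\kappa=1-\frac1\beta,\qquad
\kappa=\frac{I_2(\bar u)}{w+\rho_2I_2(\bar u)},\qquad
\kappa=\frac{1-2p_1}{1-\rho p_1}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:kappa}.
\end{proof}

\begin{thm}\label{thm:explicit}
In the queue of Section~\ref{sec:model}, EDD with parameter $\bar u$ (or HOL-PJ with
$D_1-D_2=\bar u$) and RP with parameters $p_1,p_2$ are equivalent to DDP with, respectively,
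\[
\beta=\begin{cases}
\dfrac{w+\rho_2I_2(\bar u)}{w-(1-\rho_2)I_2(\bar u)}, & \bar u\ge0,\\[3ex]
\dfrac{w-(1-\rho_1)I_1(-\bar u)}{w+\rho_1I_1(-\bar u)}, & \bar u\le0,
\end{cases}
\qquad\text{and}\qquad
\beta=\begin{cases}
\dfrac{1-\rho p_1}{(2-\rho)p_1}, & p_1\le\frac12,\\[3ex]
\dfrac{(2-\rho)p_2}{1-\rho p_2}, & p_1\ge\frac12.
\end{cases}
\]
A zero denominator means $\beta=\infty$.
\end{thm}
\begin{proof}
If $\bar u\ge0$ or $p_1\le\frac12$, then $\kappa\ge0$. Since $\beta=1$ gives $\kappa=0$, the
equivalent $\beta$ provided by Theorem~\ref{thm:main} is at least $1$. Lemma~\ref{lem:kappa} gives
$\beta=1/(1-\kappa)$, which is the upper line of each formula. Exchanging the names of the classes
replaces $(\beta,\bar u,p_1)$ by $(1/\beta,-\bar u,p_2)$ and gives the lower lines.
\end{proof}

With $w=W_0/(1-\rho)$, these are the transformations of \cite[Lemmas 3.1 and 3.3]{GHV}. The second is
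written there with $\lambda/\mu$ in place of $\rho$.

\section{An application to delay tail constraints}\label{sec:app}

The data network problem of \cite{JTK} and \cite{GHV} bounds the probability that a class 1 customer
waits too long. In \cite{GHV} an approximation turns this into a bound on the mean.
Lemma~\ref{lem:path} concerns individual waits, so it applies to the tail itself.

\begin{cor}
Fix one of the five families, with service in order of arrival within each class, and fix $z\ge0$.
Then $P(W_1>z)$ is continuous and non-decreasing in $\theta$. If the constraint $P(W_1>z)\le\alpha$
can be met in the family, it holds exactly on an interval $[\theta_-,\theta^*]$, and $\theta^*$ is
the unique feasible parameter that minimizes $w_2$.
\end{cor}
\begin{proof}
Take $f=\mathbf 1_{(z,\infty)}$ in (\ref{eq:cycle}). The sum is at most $N_1$, so
Lemma~\ref{lem:path}(a) and dominated convergence give continuity. Part (b) gives monotonicity.
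Finally, $w_2$ is strictly decreasing by Theorem~\ref{thm:main} and (\ref{eq:cons}).
\end{proof}

\section{Discussion}\label{sec:disc}

The five families are complete for one reason: each joins the two strict priorities by moving a
parameter past thresholds that have no atoms. Waiting time formulas are needed only to write down the
change of parameter. For PP, Theorem~\ref{thm:main} shows that this change exists and is unique, but
we have no closed form for it. The proof uses two classes in an essential way. With more classes,
paths can pass each other without meeting, and the achievable region is no longer a segment. We make
no claim about that case.

\appendix
\section{Proofs of the lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}

\textbf{(a)} Fix a state $(i,j)$. Given the class of the opener and all service times, $t_{ij}$ is a
constant, while $\tau_{1,i+1}$ and $\tau_{2,j+1}$ are independent Erlang variables. So $(x_1,x_2)$
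has a density. Also, $U$ is uniform and independent of $(n_1,n_2)$. The table then shows that, if the
state is contested, $X_{ij}$ almost surely lies in the interior of $J$ and differs from the given
$\theta$. There are countably many states, so this holds for all of them at once.

Since all thresholds are interior, $\theta_-$ always chooses class 1 and $\theta_+$ always chooses
class 2. The schedule for $\theta$ meets finitely many thresholds before the busy period ends. Any
parameter close enough to $\theta$ lies on the same side of each of them, and so makes the same
sequence of choices.

\medskip\noindent
\textbf{(b)} Let $i_k$ and $i_k'$ count the class 1 customers among the first $k$ served, under
$\theta$ and $\theta'$ respectively. We claim that $i_k\ge i_k'$. This is clear for $k=1$. If
$i_k>i_k'$, one more service cannot reverse the inequality. If $i_k=i_k'$, the two schedules are in
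the same state. If $\theta'$ serves class 1 there, then either only class 1 is waiting or the
threshold exceeds $\theta'$. In both cases $\theta$ serves class 1 too. The claim follows by
induction.

So the number $j$ of class 2 services before the $m$th class 1 customer is at least as large under
$\theta'$ as under $\theta$. That customer starts at time $t_{m-1,j}$, which is non-decreasing in $j$
by (\ref{eq:time}).

\medskip\noindent
\textbf{(c)} It is enough to find, with positive probability, a busy period of the following kind.
The two schedules agree until only two customers remain. These two are of different classes, are both
waiting, have positive service times, and have their threshold in $(\theta,\theta')$. The class 1
customer then goes first under $\theta$ and second under $\theta'$.

\emph{DDP, RP and PP.} Let one customer of each class, each with positive service time, arrive during
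the first service. Let nobody else arrive in the busy period. Given this event and the length $s$ of
the first service, $x_1$ and $x_2$ are independent and uniform on $(0,s)$, and $n_1=n_2=1$. The
threshold is $x_1/x_2$ or $U_1$, and it falls in $(\theta,\theta')$ with positive probability.

\emph{EDD.} By (b) we may shrink the interval $(\theta,\theta')$. Suppose first that
$0\le\theta<\theta'<\infty$. Choose $\varepsilon>0$ with $P(S_{2,1}>\varepsilon)>0$, and an integer
$k$ with $k\varepsilon>2\varepsilon+\theta'$. With positive probability the busy period consists of
exactly these customers, all with positive service times:
\begin{itemize}
\item[-] $k$ of class 2, who arrive in $[0,\varepsilon)$ and each need more than $\varepsilon$ of
service;
\item[-] one of class 1, who arrives in $(\varepsilon,2\varepsilon)$;
\item[-] one of class 2, who follows the class 1 customer after a lag in $(\theta,\theta')$.
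\end{itemize}
Both parameters serve the first $k$ customers first, since their thresholds against the class 1
customer are negative. By then the last two have arrived, and their threshold $x_1-x_2$ is the lag.
For $-\infty<\theta<\theta'\le0$, exchange the classes in this construction and take the lag in
$(-\theta',-\theta)$. \qed

\subsection{Proof of Lemma \ref{lem:kappa}}\label{app:kappa}

We use Wald's identity, Little's law and the fact that Poisson arrivals see time averages (see
\cite{Wolff}). The first passage description below follows \cite{Gold} for EDD and \cite{KR} for DDP.
The count for RP is a version of the pairwise comparison behind the recursion of \cite{HW}.

\medskip\noindent
\textbf{DDP and EDD.} Tag a class 1 customer who arrives at time $0$ in steady state. Since
$\beta\ge1$ or $\bar u\ge0$, all the work $V$ already present is served before it. A class 2 customer
who arrives at time $s>0$ outranks it at time $t>s$ exactly when $s<g(t)$, where
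\[
g(t)=(1-1/\beta)\,t\quad\text{for DDP},\qquad g(t)=\min(t,\bar u)\quad\text{for EDD}.
\]
As $g$ is non-decreasing, the work ahead of the tagged customer at time $t$ of its wait is
$V+A_2(g(t))-t$. Its wait $W_1$ is the first zero of this quantity. Thus
\[
W_1=V+A_2(G),\qquad\text{where } G=g(W_1).
\]
For DDP, $G=(1-1/\beta)W_1$. For EDD, $G=\min(T_2,\bar u)$, because $g(t)=t$ up to time $\bar u$. In
both cases the event $\{G\le r\}$ is determined by $V$ and by $A_2$ on $[0,r]$. Moreover $V$ is
independent of $A_2$, and $E(G)\le w_1<\infty$. Wald's identity gives $w_1=w+\rho_2E(G)$, that is,
$\kappa=E(G)/w_1$. This is $1-1/\beta$ for DDP and $I_2(\bar u)/(w+\rho_2I_2(\bar u))$ for EDD.

\medskip\noindent
\textbf{RP.} The wait of a class 1 customer equals $V$, minus the work of the class 2 customers it
finds waiting, plus the class 2 services that start during its wait. Let $M$ be the mean number of
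such services. An arrival finds on average $\lambda_cw_c$ customers of class $c$ waiting. A service
time has no influence on the system before that service starts. Hence
\begin{equation}\label{eq:rp}
w_1=w-\rho_2w_2+M/\mu_2 .
\end{equation}

To find $M$, count the pairs of customers of different classes who wait at the same time. A pair is
created when its later member arrives. This happens at rate
$\lambda_1\cdot\lambda_2w_2+\lambda_2\cdot\lambda_1w_1$, so there are $\lambda_2(w_1+w_2)$ pairs per
class 1 customer. A pair ends when one of its members starts service.

In a contested state put $Z=n_1p_1+n_2p_2$. Class 2 is chosen with probability $n_2p_2/Z$, which ends
$n_1$ pairs. Class 1 is chosen with probability $n_1p_1/Z$, which ends $n_2$ pairs. The expected
numbers of pairs ended in these two ways are $p_2\,n_1n_2/Z$ and $p_1\,n_1n_2/Z$. Sum over the
decisions of a busy period and take expectations. Class 2 services account for a fraction $p_2$ of
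the expected number of pairs, so $M=p_2\lambda_2(w_1+w_2)$.

Equation (\ref{eq:rp}) now reads $\kappa=p_2-p_1w_2/w_1$, and (\ref{eq:cons}) reads
$w_2/w_1=1-\rho\kappa$. Together they give $(1-\rho p_1)\kappa=p_2-p_1=1-2p_1$. \qed

\end{document}
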